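# A Square-Root Law for the Practical Observability of Compartmental Models – Sharp Gramian Bounds for Constant-Rate Networks and Consequences for Nonlinear Epidemic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank tests often certify that a few surveillance series determine every compartment of an epidemic model, while the computed observability Gramian is almost singular. We prove that in large models this is forced by the compartmental structure.

Consider any continuous-time linear compartmental system with constant rates, $n$ compartments, exit rates at most $\gamma$, and $p$ linear outputs recorded on $[0,T]$. Scale each compartment by the square root of a reference population, such as a positive steady state. Then the Gramian eigenvalues satisfy
$$\frac{\lambda_k}{\lambda_1}\le 200\exp\left(-\frac{c\,k^2}{np\,\log(2+\gamma T+n/k)}\right),$$
where $c>0$ is an absolute constant. Without scaling, the bound holds with an extra factor $n(1+\gamma T)$. Thus, up to logarithms, at most about $\sqrt{np}$ state directions are visible at a given precision. Nothing is assumed about the flow diagram, symmetry or diagonalizability. The exponent is optimal up to a constant, for all $k$ and $p$, when $\gamma T$ exceeds a constant multiple of $n^6$.

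We also treat epidemic models whose nonlinear or time-varying flows depend on only $q$ linear combinations of the state. The square-root bound then holds with $p+q$ in place of $p$, with a logarithmic dependence on how much the model amplifies perturbations.

## 1. Introduction

### 1.1 Motivation and Context

State estimation for an epidemic rests on the premise that a few reported series reveal many hidden compartments. The usual check is the Hermann–Krener rank condition [2], which has been applied to many epidemic models [3, 4]. In reaction networks it frequently succeeds with very few sensors [5]. Reconstruction from noisy data may nevertheless fail [6].

Melhani et al. [1] give a clear instance. For a nine-compartment COVID-19 model with three outputs they report full rank. Yet their eight-step Gramian has a smallest eigenvalue near $2\times10^{-11}$ and a condition number up to $4\times10^{11}$. They therefore separate structural observability, numerical observability and practical reconstructability, and they trace the weakness to one slow pathway.

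This leaves a general question. Could another flow diagram, other rates, better linear outputs or a longer window remove the difficulty? In other words, how many of $n$ compartments can $p$ series resolve?

### 1.2 Limitations of Existing Gramian Bounds

For symmetric state matrices, rapid decay of Gramian eigenvalues was proved by Penzl [7] and sharpened by Beckermann and Townsend [8]. Exponential growth of the condition number in $n/p$ was reported for undirected networks in [13]. Compartmental flows, however, are directed, and the available extensions have three limitations.

*First*, bounds for diagonalizable systems [9, 10, 11] contain the condition number of the eigenvector matrix. A chain of identical disease stages is a Jordan block, so they do not apply to it.

*Second*, bounds through the numerical range or pseudospectra [8, 12] need these sets to stay away from the imaginary axis. The numerical range of a scaled compartmental matrix can nearly fill a disc tangent to that axis. The resulting exponent deteriorates like $(\gamma T)^{-1/2}$.

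*Third*, polynomial approximation of the outputs, which explains the sloppiness of many models [14], loses its force when the window is long compared with the fastest time scale.

**Table 1.** Order of the exponent in bounds on $\lambda_k/\lambda_1$, for long windows.

| Method | State matrix | Exponent |
|---|---|---|
| Rational approximation [7, 8] | symmetric | $k/(p\log\gamma T)$ |
| Eigenvector expansion [9–11] | diagonalizable | depends on the spectrum, with an uncontrolled prefactor |
| Numerical range [8, 12] | any compartmental | $k/(p\sqrt{\gamma T})$ |
| **This work** | **any compartmental** | $k^2/(np\log\gamma T)$ |

### 1.3 Contributions of This Work

*Scope note.* The results concern the state at the start of the window, as does the Gramian in [1]. Our constants are absolute but not optimized. They describe growth with $n$ and do not reproduce the figures quoted above for $n=9$.

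- **Coherent oscillations.** Lemma 1 shows that a compartmental matrix has few weakly damped approximate modes, counted over all frequencies together.
- **Square-root law.** Theorem 1 proves the Gramian bound for every constant-rate compartmental system. For $k=n$ the exponent has the same order as in the symmetric case.
- **Sharpness.** Proposition 2 attains the exponent when $\gamma T$ is at least a constant times $n^6$.
- **Nonlinear models.** Theorem 2 transfers the bound to models whose nonlinear and time-varying flows depend on few linear combinations of the state.

Two classical results suggest the mechanism. The nonzero eigenvalues of an $n$-state Markov generator stay at an angle of at least $\pi/n$ from the imaginary axis [15]. A passage time through $n$ states has relative standard deviation at least $n^{-1/2}$ [16]. Our proof also uses standard operator theory: unitary dilations and characteristic functions [17], and the idea behind Carleman's estimates for regularized determinants [18].

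Section 2 defines the models. Section 3 proves the Gramian bound and states its sharpness. Section 4 treats nonlinear models, and Section 5 concludes.

## 2. Mathematical Model

### 2.1 Compartmental Structure

A matrix $A\in\mathbb R^{n\times n}$ is *compartmental* if its off-diagonal entries are nonnegative and $\mathbf 1^\top A\le0$. We assume that the exit rates satisfy $|A_{ii}|\le\gamma$. The matrices $e^{At}$, $t\ge0$, are nonnegative and have column sums at most one.

Vector inequalities are entrywise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_{(j)}$ for the Schatten $j$-norm. Eigenvalues $\lambda_k$ of symmetric matrices and singular values $\sigma_k$ are listed in decreasing order. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants.

### 2.2 State-Space Formulation

For any nonzero $C\in\mathbb R^{p\times n}$, consider
$$\dot x=Ax,\qquad y=Cx,\qquad W_T=\int_0^Te^{A^\top t}C^\top Ce^{At}\,dt. \tag{1}$$

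A *reference population* is a vector $\bar x>0$ with $A\bar x\le\bar x/T$. Every positive steady state under a constant nonnegative inflow qualifies. Put
$$D=\operatorname{diag}(\bar x),\qquad \widetilde W_T=D^{1/2}W_TD^{1/2}.$$
This scaling measures compartment $i$ in units of its Poisson fluctuation $\sqrt{\bar x_i}$.

A reference population always exists. Take $\bar x=(I-TA)^{-1}\mathbf 1\ge0$. The identity $\bar x-TA\bar x=\mathbf 1$ gives $A\bar x\le\bar x/T$, $(1+\gamma T)\bar x_i\ge1$ and $\sum_i\bar x_i\le n$. For this choice,
$$\frac{\max_i\bar x_i}{\min_i\bar x_i}\le n(1+\gamma T). \tag{2}$$

## 3. Numerical Observability Analysis

The argument has three parts. Lemma 1 counts approximate eigenvectors close to the imaginary axis. Lemma 2 uses this count to show that Cayley transforms of the state matrix contract in many directions. Proposition 1 shows that such contraction is incompatible with many visible directions when there are few outputs. A reader interested only in the conclusions may go to Section 3.5.

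### 3.1 Theoretical Framework

Call a real matrix $L$ *admissible* if its off-diagonal entries are nonpositive and there are a vector $v>0$ and a number $\alpha>0$ with
$$Lv\ge\alpha v,\qquad L^\top v\ge\alpha v.$$
Let $d=\max_iL_{ii}$. Schur's test, applied to the nonnegative matrix $dI-L$, gives $\|dI-L\|\le d-\alpha$. Hence
$$L+L^\top\succeq2\alpha I,\qquad\|L\|\le2d. \tag{3}$$
Define
$$R(z)=(z+L)^{-1},\qquad K(z)=zR(z).$$
By (3), $\|e^{-tL}\|\le e^{-\alpha t}$ for $t\ge0$, and $\|R(z)\|\le(\alpha+\operatorname{Re}z)^{-1}$ for $\operatorname{Re}z\ge0$.

We use Sz.-Nagy's dilation theorem [17]: every continuous contraction semigroup on a Hilbert space is the compression of a unitary group $e^{-itH}$ on a larger Hilbert space. Apply it to $e^{-tL}$. Let $\mu_j$ be the spectral probability measure of $H$ at the coordinate vector $e_j$.

If $\varphi$ is rational and bounded on the closed right half-plane, then $\varphi(L)$ is the compression of $\varphi(iH)$. Therefore
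$$\|e_j^\top\varphi(L)\|^2\le\int|\varphi(i\xi)|^2\,\mu_j(d\xi). \tag{4}$$
Since $K(\omega)$ is real for $\omega>0$, we also have
$$K_{jj}(\omega)=\int\frac{\omega^2}{\omega^2+\xi^2}\,\mu_j(d\xi). \tag{5}$$
In particular, $K_{jj}$ increases continuously from $0$ to $1$ on $(0,\infty)$.

### 3.2 Scarcity of Coherent Oscillations

Let $\nu(\omega,\theta)$ be the number of singular values of $i\omega+L$ that are at most $\theta\omega$.

**Lemma 1 (Counting weakly damped approximate modes).** *There is an absolute constant $\theta_0>0$ such that, for every admissible $L$ and $0<\theta\le\theta_0$,*
$$\int_0^\infty\nu(\omega,\theta)\,\frac{d\omega}{\omega}\lesssim\theta^2n.$$

*Proof.* Put $M=5000$ and $\theta_0=1/(8M)$. Fix $\omega>0$ and let $\tau=M\theta/\omega$, so that $\tau<1/\omega$. Let $f\in\mathbb C^n$ be a unit vector whose residual $w=(i\omega+L)f$ satisfies $\|w\|\le\theta\omega$.

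*Step 1 (A martingale estimate).* Let $X_t$ be the killed Markov chain with generator
$$\mathcal G=-\operatorname{diag}(v)^{-1}L\operatorname{diag}(v).$$
Its return probabilities are $\mathbb P_j(X_t=j)=(e^{-tL})_{jj}$. The measure with weights $v_j^2$ is subinvariant, because $\sum_jv_j^2\mathcal G_{jl}=-v_l(L^\top v)_l\le0$. Write $\mathbb E=\sum_jv_j^2\mathbb E_j$.

Put $\tilde f=f/v$ and $\tilde w=w/v$, both equal to zero after killing. By Dynkin's formula,
$$\mathcal M_t=e^{-i\omega t}\tilde f(X_t)-\tilde f(X_0)+\int_0^te^{-i\omega u}\tilde w(X_u)\,du$$
is a martingale. Its variance rate at a state is the nonnegative function $\mathcal G|\tilde f|^2-2\operatorname{Re}(\overline{\tilde f}\,\mathcal G\tilde f)$. Subinvariance therefore gives
$$\mathbb E|\mathcal M_t|^2\le2t\operatorname{Re}(f^*Lf)=2t\operatorname{Re}(f^*w)\le2\theta\omega t.$$
Doob's inequality on the intervals $[2^l\tau,2^{l+1}\tau]$, $l\ge0$, yields
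$$\mathbb E\sup_{t\ge\tau}\frac{|\mathcal M_t|^2}{t^2}\le\frac{32\,\theta\omega}{\tau}.$$
By Cauchy–Schwarz and subinvariance,
$$\mathbb E\sup_{\tau\le t\le1/\omega}\frac1{t^2}\left|\int_0^te^{-i\omega u}\tilde w(X_u)\,du\right|^2\le\frac{\|w\|^2}{\omega\tau}\le\frac{\theta\omega}{\tau}.$$

Let $q_j$ be the probability that the chain started at $j$ is at $j$ at some time in $[\tau,1/\omega]$. At such a time $t$,
$$|e^{-i\omega t}\tilde f(X_t)-\tilde f(X_0)|\ge\tfrac12\,\omega t\,|\tilde f(X_0)|.$$
Combining the last three estimates gives
$$\sum_jq_j|f_j|^2\le\frac{264\,\theta}{\omega\tau}=\frac{264}{M}. \tag{6}$$

*Step 2 (Localization).* Start the chain at $j$. Let $O_j$ be the time spent at $j$ during $[0,1/\omega]$, and let $u_j$ be its mean. The Markov property gives $\mathbb E_jO_j^2\le2u_j^2$. By the Paley–Zygmund inequality, $\mathbb P_j(O_j>u_j/2)\ge1/8$.

By the strong Markov property, the mean time spent at $j$ during any interval of length $1/\omega$ is at most $u_j$. Hence
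$$K_{jj}(\omega)=\omega\int_0^\infty e^{-\omega t}\,\mathbb P_j(X_t=j)\,dt\le2\omega u_j.$$
If $K_{jj}(\omega)\ge4M\theta$, then $u_j\ge2\tau$, and so $q_j\ge1/8$. By (6), these indices carry less than half of $\|f\|^2$. Thus
$$\sum_{j\in\mathcal I}|f_j|^2\ge\frac12,\qquad\text{where }\ \mathcal I=\mathcal I(\omega)=\{j:K_{jj}(\omega)<4M\theta\}. \tag{7}$$

*Step 3 (Counting at one frequency).* Let $Q$ be the orthogonal projection onto the span of the right singular vectors counted by $\nu=\nu(\omega,\theta)$. Let $1_{\mathcal I}$ be the coordinate projection onto $\mathcal I$. Applying (7) to an orthonormal basis of the range of $Q$ gives $\|1_{\mathcal I}Q\|_{(2)}^2\ge\nu/2$. The identity
$$LR(\omega)=\tfrac{1-i}2\,I+\tfrac{1+i}2\,R(\omega)(i\omega+L)$$
then implies
$$\|1_{\mathcal I}LR(\omega)Q\|_{(2)}\ge\left(\tfrac12-\tfrac{\theta}{\sqrt2}\right)\sqrt\nu\ge\tfrac13\sqrt\nu.$$

Put $z=(\theta+i)\omega$ and $\varphi(\lambda)=\lambda/((\omega+\lambda)(z+\lambda))$. Then $LR(\omega)Q=\varphi(L)(z+L)Q$ and $\|(z+L)Q\|\le2\theta\omega$. Applying (4) to each row gives
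$$\nu(\omega,\theta)\le36\sum_{j\in\mathcal I(\omega)}\int h\!\left(\frac\omega{|\xi|}\right)\mu_j(d\xi),\qquad h(u)=\frac{\theta^2u^2}{(1+u^2)\,(\theta^2u^2+(u-1)^2)}, \tag{8}$$
with $h(\infty)=0$.

*Step 4 (Integration over frequencies).* We have $h(u)\le4\theta^2u^2$ for $u\le1/2$, and $h(u)\le4\theta^2u^{-2}$ for $u\ge2$. In between, $h(u)\le\theta^2/(\theta^2/4+(u-1)^2)$. It follows that
$$\int_0^Uh(u)\,\frac{du}u\lesssim\theta\,\frac{U^2}{1+U^2}\qquad(U>0).$$
Choose $\omega_j$ with $K_{jj}(\omega_j)=4M\theta$. Then $j\in\mathcal I(\omega)$ implies $\omega<\omega_j$. Integrating (8) and using (5),
$$\int_0^\infty\nu(\omega,\theta)\,\frac{d\omega}\omega\lesssim\theta\sum_jK_{jj}(\omega_j)=4M\theta^2n.\qquad\blacksquare$$

**Remark 1 (Relation to the Dmitriev–Dynkin bound).** An eigenvalue with $\operatorname{Re}\lambda\le\frac\theta2|\operatorname{Im}\lambda|$ contributes at least a constant times $\theta$ to the integral. Lemma 1 therefore forces $\theta\gtrsim1/n$, which is the bound of [15] up to a constant. The lemma also counts multiplicities and approximate modes. This is what allows us to treat non-normal matrices.

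### 3.3 Contraction of the Cayley Transform

Fix $0<\delta\le1$ and put $s=\sin\delta$. For $r>0$ define the mirror points
$$\zeta=r(s+i\cos\delta),\qquad z=r(-s+i\cos\delta)=ire^{i\delta}.$$
Set
$$V=(z+L)R(\zeta)=I-2rsR(\zeta),\qquad B=I-V^*V.$$
A direct expansion gives
$$B=2rs\,R(\zeta)^*(L+L^\top)R(\zeta), \tag{9}$$
so $0\preceq B\preceq I$. Define
$$\Psi(r)=\operatorname{tr}\left(\tfrac12B+\tfrac14B^2\right).$$
These are the first two terms of the series for $-\log|\det V|$. Each singular direction of $V$ contributes at most $3/4$ to $\Psi$. A large value of $\Psi$ therefore requires contraction in many directions.

**Lemma 2 (Trace estimate).** *For every admissible $L$,*
$$\int_0^\infty\Psi(r)\,\frac{dr}r=\pi\delta n+O(\delta^2n).$$

*Proof.*

*Step 1 (Comparison with a projection).* Write the real matrix $K(r)$ as $S+J$, with $S$ symmetric and $J$ skew-symmetric. By (3), $0\preceq S\preceq I$. Let $\Pi$ be the spectral projection of $S$ for the interval $(1/2,1]$.

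We have $\min(t,1-t)^2\le t(1-t)$ on $[0,1]$, and $\operatorname{tr}K(r)^2=\|S\|_{(2)}^2-\|J\|_{(2)}^2$. Hence
$$\|K(r)-\Pi\|_{(2)}^2=\|S-\Pi\|_{(2)}^2+\|J\|_{(2)}^2\le\operatorname{tr}\bigl(K(r)-K(r)^2\bigr)=r\frac d{dr}\operatorname{tr}K(r).$$
The right side has integral $n$ against $dr/r$.

Next, for $u=r/|\xi|$,
$$\left|\frac\zeta{\zeta+i\xi}-\frac r{r+i\xi}\right|^2\le\frac{2u^2}{(1+u^2)\,((u-\cos\delta)^2+s^2)}.$$
The integral of this bound against $du/u$ is at most $\pi/s$. By (4), $\|K(\zeta)-K(r)\|_{(2)}^2$ has integral at most $\pi n/s$ against $dr/r$.

For the rest of the proof write $K=K(\zeta)$ and $E=K-\Pi$. We have shown that
$$\int_0^\infty\|E\|_{(2)}^2\,\frac{dr}r\lesssim\frac n\delta. \tag{10}$$
Also $\|E\|\le1+1/s$.

*Step 2 (The cubic norm).* Let $u_0=1+4/\theta_0$ and $\omega=r\cos\delta$, so that $r\le2\omega$. Suppose that $u_0\le u\le1+1/s$ and that $E$ has $l$ singular values above $u$. Then $K$ has at least $l$ singular values above $u-1$. Hence $i\omega+L$ has at least $l$ singular values below
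$$\frac r{u-1}+rs\le\frac{4\omega}{u-1}.$$
Thus $l\le\nu(\omega,4/(u-1))$, and
$$\|E\|_{(3)}^3\le u_0\|E\|_{(2)}^2+\int_{u_0}^{1+1/s}3u^2\,\nu\!\left(\omega,\frac4{u-1}\right)du.$$
The last integral is omitted if $1+1/s<u_0$. Put $\eta(r)=\|E\|_{(2)}^2+\|E\|_{(3)}^3$. Lemma 1 and (10) give
$$\int_0^\infty\eta(r)\,\frac{dr}r\lesssim\frac n\delta. \tag{11}$$

*Step 3 (Reduction to a polynomial in $K$).* Let $a=r/\zeta=s-i\cos\delta$, so that $V=I-2saK$. When $\Psi$ is expanded, the terms in $\operatorname{tr}K^*K$ cancel. What remains is
$$\Psi=\operatorname{Re}\bigl[2sa\operatorname{tr}K+2s^2a^2\operatorname{tr}K^2-8s^3a\operatorname{tr}(K^*K^2)\bigr]+4s^4\operatorname{tr}\bigl((K^*K)^2\bigr).$$

Put $m=\operatorname{tr}\Pi$ and $t=\operatorname{tr}(\Pi E)$. Substitute $K=\Pi+E$, and apply Hölder's inequality for Schatten norms to every product with at least two factors $E$ or $E^*$. Since $\|E\|_{(4)}^4\le2\eta/s$, we obtain
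$$\operatorname{tr}K^2=m+2t+O(\eta),\qquad\operatorname{tr}K^3=m+3t+O(\eta),$$
$$\operatorname{tr}(K^*K^2)=m+2t+\bar t+O(\eta),\qquad\operatorname{tr}\bigl((K^*K)^2\bigr)=m+4\operatorname{Re}t+O(\eta/s).$$
It follows that
$$\Psi=\operatorname{Re}\operatorname{tr}\chi(K)+O(s^3\eta), \tag{12}$$
where
$$\chi(\kappa)=2sa\kappa+2s^2a^2\kappa^2-8s^3\bigl(a\kappa^2+\bar a(\kappa^3-\kappa^2)\bigr)+4s^4(2\kappa^3-\kappa^2).$$
By (11), the error in (12) integrates to $O(\delta^2n)$.

*Step 4 (Integration of the main term).* Since $\operatorname{Re}a=s$ and $\operatorname{Re}a^2=2s^2-1$, we have
$$\operatorname{Re}\chi(1)=0,\qquad\operatorname{Im}\chi(1)=-2\delta+O(\delta^2).$$
Also $\chi(\kappa)=\chi(1)\kappa+\kappa(1-\kappa)\chi_1(\kappa)$, where $\chi_1$ is a polynomial of degree at most one with coefficients $O(\delta^2)$.

For an eigenvalue $\lambda$ of $L$, let $\kappa(r)=\zeta/(\zeta+\lambda)$. This function runs from $0$ to $1$, and
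$$r\kappa'=\kappa(1-\kappa),\qquad\kappa=r\frac d{dr}\log(\zeta+\lambda).$$
Consequently,
$$\int_0^\infty\kappa(1-\kappa)\chi_1(\kappa)\,\frac{dr}r=\int_0^1\chi_1=O(\delta^2),\qquad\int_0^\infty\operatorname{Im}\kappa\,\frac{dr}r=\frac\pi2-\delta-\arg\lambda.$$
Sum over the eigenvalues with multiplicity. Their arguments cancel because $L$ is real. The main term in (12) therefore has integral
$$\bigl(2\delta+O(\delta^2)\bigr)\,n\left(\frac\pi2-\delta\right)+O(\delta^2n)=\pi\delta n+O(\delta^2n).\qquad\blacksquare$$

### 3.4 The Effective Number of Observable Directions

For admissible $L$ and $C\in\mathbb R^{p\times n}$, let
$$W=\int_0^\infty e^{-tL^\top}C^\top Ce^{-tL}\,dt,\qquad\text{so that}\qquad L^\top W+WL=C^\top C.$$

**Proposition 1 (Effective dimension).** *There is an absolute constant $c_0\ge1$ with the following property. If $L$ is admissible and $W\preceq I$, then for all $\varepsilon>0$ and $0<\delta\le1$,*
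$$\operatorname{tr}\bigl(W(W+\varepsilon I)^{-1}\bigr)\le c_0\left[\delta n+\frac p\delta\,\log\left(2+\frac1\varepsilon\right)\log\frac{2\|L\|}{\alpha\delta^2}\right].$$

*Proof.* We may assume $p\le n$, since only $C^\top C$ matters. Put $P=(W+\varepsilon I)^{-1}$ and $N=\operatorname{tr}(WP)$.

*Step 1 (A subharmonic function).* Let $\widehat C$ be the matrix $C$ stacked above $\sqrt\varepsilon\,(L+L^\top)^{1/2}$. The Lyapunov equation gives $P\widehat C^\top\widehat CP=LP+PL^\top$. Hence the matrix $\Theta(z)=I-\widehat CR(z)P\widehat C^\top$ satisfies
$$\Theta(z)\Theta(z)^*=I-2(\operatorname{Re}z)\,\widehat CR(z)PR(z)^*\widehat C^\top.$$
For $\operatorname{Re}z\le0$ define
$$U(z)=\tfrac12\log\det\bigl(I_p-2(\operatorname{Re}z)\,CR(z)PR(z)^*C^\top\bigr)+\log\left|\frac{\det(z+L)}{\det(z-L)}\right|. \tag{13}$$

By the Cauchy–Binet formula, $U=\frac12\log\sum_l|\varphi_l|^2$. Here each $\varphi_l$ is a $p\times p$ minor of the first $p$ rows of $\Theta$, multiplied by $\det(z+L)/\det(z-L)$. By the Schur complement formula, such a minor times $\det(z+L)$ is a polynomial of degree at most $n$. Each $\varphi_l$ is therefore holomorphic near the closed left half-plane, including infinity.

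Thus $U$ extends subharmonically across the poles of $R$. It vanishes on the imaginary axis because $L$ is real, and it is smooth near that axis, including $0$ and $\infty$. By the maximum principle, $U\le0$.

*Step 2 (Convexity in the angle).* Define
$$\mathcal J(\delta)=\int_0^\infty U(ire^{i\delta})\,\frac{dr}r.$$
This integral is finite. Indeed, $U=O_{L,C,\varepsilon}(\min(r,1/r))$ at the two ends, and its singularities are logarithmic.

On the strip $0<\operatorname{Im}w<\pi$, the subharmonic functions $\int_{-\rho}^{\rho}U(ie^{w+t})\,dt$ decrease to $\mathcal J(\operatorname{Im}w)$ as $\rho\to\infty$. The limit is subharmonic and depends only on $\operatorname{Im}w$. Hence $\mathcal J$ is convex.

Smoothness near the extended imaginary axis allows differentiation under the integral at $\delta=0$. Since $L$ is real, the last term of (13) equals $\log|\det V|$, with $V$ as in Section 3.3. We obtain
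$$\mathcal J'(0)=\int_0^\infty\Bigl[\operatorname{tr}\bigl(CR(ir)PR(ir)^*C^\top\bigr)-2\operatorname{Re}\operatorname{tr}R(ir)\Bigr]dr=\pi N-\pi n.$$
Here the first term is evaluated by Plancherel's theorem. The second follows from $\int_{\mathbb R}\operatorname{Re}(ir+\lambda)^{-1}dr=\pi$. Both terms are even in $r$. As $\mathcal J(0)=0$, convexity gives
$$\pi\delta N\le\pi\delta n+\mathcal J(\delta). \tag{14}$$

*Step 3 (The outputs offset at most $p$ singular values).* By Cauchy–Schwarz and $W\preceq I$, for every vector $f$,
$$\|CR(\zeta)f\|\le\int_0^\infty e^{-rst}\|Ce^{-tL}f\|\,dt\le(2rs)^{-1/2}\|f\|.$$
Except at finitely many $r$, we have $R(z)=R(\zeta)V^{-1}$. Moreover $P\preceq\varepsilon^{-1}I$, and all singular values of $V^{-1}$ are at least one. The first term of (13) is therefore at most
$$\frac12\sum_{l=1}^p\log\left(1+\frac{\sigma_l(V^{-1})^2}\varepsilon\right)\le\frac p2\log\left(1+\frac1\varepsilon\right)+\sum_{l=1}^p\log\sigma_l(V^{-1}).$$
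Adding $\log|\det V|$ cancels the $p$ smallest singular values of $V$. To each remaining one apply
$$\log\sigma\le-\tfrac12(1-\sigma^2)-\tfrac14(1-\sigma^2)^2.$$
The $p$ omitted directions contribute at most $3p/4$ to $\Psi$. Hence
$$U(ire^{i\delta})\le\frac p2\log\left(1+\frac1\varepsilon\right)+\frac{3p}4-\Psi(r). \tag{15}$$

*Step 4 (Assembly).* Put $r_0=\alpha\delta$ and $r_1=2\|L\|/\delta$. By (9),
$$\Psi\le n\|B\|\le4nrs\,\|R(\zeta)\|\,\|LR(\zeta)\|.$$
This is at most $8nsr/\alpha$ for $r\le r_0$, and at most $16ns\|L\|/r$ for $r\ge r_1$. These two ranges contribute $O(\delta^2n)$ to the integral in Lemma 2.

Use (15) on $[r_0,r_1]$ and $U\le0$ elsewhere. Lemma 2 gives
$$\mathcal J(\delta)\le-\pi\delta n+O(\delta^2n)+O\!\left(p\log\left(2+\frac1\varepsilon\right)\log\frac{r_1}{r_0}\right).$$
Substitution in (14) proves the proposition. $\blacksquare$

### 3.5 Main Observability Result

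**Theorem 1 (Square-root law).** *There is an absolute constant $c>0$ with the following property. Let $A$ be an $n\times n$ compartmental matrix with exit rates at most $\gamma$. Let $C\neq0$ have $p$ rows, let $T>0$, and let $\bar x$ be any reference population. Then, for $1\le k\le n$,*
$$\frac{\lambda_k(\widetilde W_T)}{\lambda_1(\widetilde W_T)}\le200\exp\left(-\frac{c\,k^2}{np\,\log(2+\gamma T+n/k)}\right). \tag{16}$$
*The unscaled Gramian $W_T$ satisfies the same bound multiplied by $n(1+\gamma T)$.*

*In particular, for $0<\varepsilon\le1/2$, the number of eigenvalues of $\widetilde W_T$ that are at least $\varepsilon\lambda_1(\widetilde W_T)$ is*
$$O\!\left(\sqrt{np\,\log(2+n+\gamma T)\,\log(1/\varepsilon)}\right). \tag{17}$$

*Proof.*

*Step 1 (Reduction to an admissible matrix).* Set
$$L=\frac2TI-D^{-1/2}AD^{1/2},\qquad v_j=\sqrt{\bar x_j}.$$
The inequalities $A\bar x\le\bar x/T$ and $\mathbf 1^\top A\le0$ show that $L$ is admissible with $\alpha=1/T$. By (3), $\|L\|/\alpha\le2\gamma T+4$.

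Form $W$ from $L$ and the output matrix $CD^{1/2}$. Since $CD^{1/2}e^{-tL}=e^{-2t/T}Ce^{At}D^{1/2}$, we have $\widetilde W_T\preceq e^4W$. Splitting $[0,\infty)$ into windows of length $T$ and using $\|e^{-TL}\|\le e^{-1}$ gives
$$\lambda_1(W)\le\frac{\lambda_1(\widetilde W_T)}{1-e^{-2}}.$$

*Step 2 (Choice of the angle).* Rescale $C$ so that $\lambda_1(W)=1$. Let $\varepsilon=\lambda_k(W)$, which we may assume positive. The trace in Proposition 1 is then at least $k/2$. Taking $\delta=k/(4c_0n)$ gives
$$\log\left(2+\frac1\varepsilon\right)\ge\frac{c\,k^2}{np\,\log(2+\gamma T+n/k)}$$
for an absolute constant $c>0$.

Now $2+1/\varepsilon\le3/\varepsilon$ and $3e^4/(1-e^{-2})<200$, so (16) follows. The count (17) is immediate from (16). Finally, each $\lambda_k(\widetilde W_T)$ lies between $\min_i\bar x_i$ and $\max_i\bar x_i$ times $\lambda_k(W_T)$. The unscaled statement therefore follows from (2). $\blacksquare$

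**Remark 2 (The hypotheses are needed).** Let $Z$ be the strictly lower triangular matrix of ones, and take $A=-I-2Z$ and $C=\sqrt2\,\mathbf 1^\top$. Then $A+A^\top=-C^\top C$, so $W_T=I-e^{A^\top T}e^{AT}$. Since $\|e^{AT}\|\le e^{-T}\sum_{j<n}(2nT)^j$, this Gramian is nearly the identity for $T=n^2$ and large $n$. Thus dissipativity without the compartmental signs gives no such law.

Continuous time is also needed. An Euler step of length $1/\gamma$ turns a chain with equal rates into a shift register. Its $n$-step Gramian from the last compartment is the identity.

**Remark 3 (Control energy).** The transpose of an admissible matrix is admissible. Hence (16) also holds for the controllability Gramian of a compartmental system with $p$ inputs, scaled by $D^{-1/2}$ on both sides.

### 3.6 Sharpness of the Bound

**Proposition 2 (Matching examples).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $1\le k,p\le n$ and $\gamma T\ge c_2n^6$. Then there are a compartmental matrix $A$, with exit rates at most $\gamma$ and reference population $\mathbf 1$, and a nonnegative $p\times n$ matrix $C$ such that*
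$$\frac{\lambda_k(W_T)}{\lambda_1(W_T)}\ge\frac{c_1}{n^3}\exp\left(-\frac{c_2k^2}{np\,\log\gamma T}\right).$$

*Proof.* The example consists of $k$ directed cycles whose rates form geometric progressions. The computation is in Appendix A. $\blacksquare$

Suppose that $\gamma T\ge c_2n^6$ and that $\varepsilon$ is at most a small constant times $n^{-4}$. Theorem 1 and Proposition 2 then determine the largest possible number of directions visible at relative level $\varepsilon$. Up to absolute constants, it equals
$$\min\left\{n,\ \sqrt{np\,\log(\gamma T)\,\log(1/\varepsilon)}\right\}.$$

## 4. Practical Reconstructability in Nonlinear Epidemic Models

### 4.1 Nonlinear System Formulation

Consider
$$\dot x=Ax+g(t,Gx),\qquad y=Cx. \tag{18}$$
Here $A$ is compartmental with exit rates at most $\gamma$, and $G\in\mathbb R^{q\times n}$. We normalize so that $\|C\|,\|G\|\le1$. The function $g$ is piecewise continuous in time and continuously differentiable in its second argument.

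The model of [1] has this form with $p=q=3$. Infection and vaccination depend on the state only through the susceptible pool, the vaccinated pool and the weighted infectious total. Dividing the exposed, infectious, hospitalized and recovered classes into further stages increases $n$ and leaves $p$ and $q$ unchanged.

Let $\mathcal X$ be a convex set of initial states whose solutions exist on $[0,T]$. Along each of these solutions put $\mathsf M(t)=\partial_2g(t,Gx(t))$. Let $\Phi(t,t')$ be the transition matrix of the variational equation $\dot\xi=(A+\mathsf M(t)G)\xi$. Assume that, along all these solutions,
$$\|\mathsf M(t)\|\le\bar\beta,\qquad\|\Phi(t,t')\|\le\Gamma\qquad(0\le t'\le t\le T). \tag{19}$$

If $\beta_1$ bounds the $\ell^1$ operator norm of $\mathsf M(t)G$, Grönwall's inequality allows the choice $\Gamma=\sqrt n\,e^{\beta_1T}$. In staged versions of [1], $\beta_1$ is controlled by the transmission and vaccination rates and does not grow with $n$.

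### 4.2 A Large Subspace of Nearly Invisible Perturbations

**Theorem 2 (Nonlinear square-root bound).** *Assume (18) and (19). Let $\ell=\log(2+n+\gamma T)$ and $0<\varepsilon<1$. There is a subspace $\mathcal Z\subset\mathbb R^n$ of codimension*
$$d\lesssim\sqrt{n(p+q)\,\ell\left(\ell+\log\frac{1+\bar\beta\Gamma T}\varepsilon\right)}$$
*with the following properties.*

1. *Along every solution starting in $\mathcal X$, we have $\|C\Phi(t,0)\xi\|\le\varepsilon\|\xi\|$ for all $\xi\in\mathcal Z$ and $0\le t\le T$.*
2. *If $x_0,x_0'\in\mathcal X$ and $x_0-x_0'\in\mathcal Z$, their outputs differ by at most $\varepsilon\|x_0-x_0'\|$ throughout $[0,T]$.*

*The subspace depends on $g$ and $\mathcal X$ only through the product $\bar\beta\Gamma$.*

*Proof.*

*Step 1 (The linear part).* Let $C_1$ be $C$ stacked above $G$, and let $C_2$ be $C_1$ stacked above $TC_1A$. Let $W'$ be the Gramian (1) of the pair $(A,C_2)$. The matrix $C_2$ has $2(p+q)$ rows. Since $\|e^{At}\|\le\sqrt n$ and $\|A\|\le2\gamma\sqrt n$,
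$$\lambda_1(W')\le8n^2T(1+\gamma T)^2.$$

Let $\mathcal Z$ be spanned by the eigenvectors of $W'$ with indices $k,\dots,n$. For $\xi\in\mathcal Z$ put $\psi(t)=C_1e^{At}\xi$. Theorem 1 gives
$$\sup_{t\le T}\|\psi(t)\|^2\le\frac2T\int_0^T\bigl(\|\psi\|^2+T^2\|\dot\psi\|^2\bigr)dt=\frac2T\,\xi^\top W'\xi\le3200\,e^{6\ell}\exp\left(-\frac{ck^2}{2n(p+q)\ell}\right)\|\xi\|^2.$$
Choose the least $k$ for which the coefficient of $\|\xi\|^2$ is at most $\varepsilon^2/(1+\bar\beta\Gamma T)^2$. If this $k$ exceeds $n$, take $\mathcal Z=\{0\}$. In either case the codimension has the stated bound.

*Step 2 (The nonlinear flows).* Variation of constants gives
$$\Phi(t,0)\xi=e^{At}\xi+\int_0^t\Phi(t,t')\,\mathsf M(t')\,Ge^{At'}\xi\,dt'.$$
Hence $\|C\Phi(t,0)\xi\|\le(1+\bar\beta\Gamma T)\sup\|\psi\|\le\varepsilon\|\xi\|$. This is property 1. Property 2 follows by integrating along the segment from $x_0$ to $x_0'$, which lies in $\mathcal X$. $\blacksquare$

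**Remark 4 (Sampled and noisy data).** Take $m$ samples at arbitrary times in $[0,T]$. By property 1, the sampled Gramian has at most $d$ eigenvalues above $m\varepsilon^2$. Now add independent $\mathcal N(0,\sigma^2I)$ measurement errors. For two initial states as in property 2, the laws of the data are within total variation distance $\sqrt m\,\varepsilon\|x_0-x_0'\|/(2\sigma)$. When this is small, no estimator can reliably tell the two states apart.

**Remark 5 (Individual compartments).** The squared distances from the coordinate vectors to $\mathcal Z$ sum to $d$. All but at most $100d$ of these vectors therefore lie within distance $1/10$ of $\mathcal Z$. A change in such a compartment can be concealed by a further change of at most one tenth of its Euclidean size, provided that the state remains in $\mathcal X$. In [1], one pool had to be initialized from outside information. When $d\ll n$, almost every compartment is in this position.

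## 5. Conclusion

Positivity of the flows limits how much a few outputs can reveal. In every constant-rate compartmental system, the number of numerically observable directions is at most of order $\sqrt{np}$, up to logarithms of the size, the window and the precision. For long windows the exponent behind this law is optimal.

The limit persists in epidemic models with few nonlinear channels and bounded amplification. It does not depend on the sampling times or on the filter. Adding compartments to such a model adds far fewer directions that the data can resolve.

### Limitations and Directions for Future Work

The constants would need substantial improvement to give useful numbers for small models. Theorem 2 weakens when $q$ is comparable to $n$, as with many independently interacting age groups, or when $\log\Gamma$ is comparable to $n$. Finally, a filter can become accurate because the dynamics forget an initial error that the data never identified. Our bounds limit what the measurements reveal about the initial state and do not exclude such forgetting.

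## Appendix A. Proof of Proposition 2 (Matching Examples)

*Step 1 (Construction).* Put
$$m=\lfloor n/k\rfloor\ge\frac n{2k},\qquad h=\lceil k/p\rceil,\qquad\ell=\log\gamma T,\qquad\eta=\frac\ell{2h}.$$
We take $c_2\ge e$, so that $\ell\ge1$.

Use $k$ disjoint cycles of length $m$. A cycle with rate $a$ has state matrix $-a((1+m^{-2})I-Z)$, where $Z$ is the cyclic permutation matrix. Any remaining compartments have zero rows and columns in $A$ and are unobserved.

Assign at most $h$ cycles to each output. The cycles of one output receive distinct rates from the list
$$a_j=\frac\gamma2e^{-j\eta},\qquad0\le j<h.$$
That output is the sum of their first compartments, weighted by $\sqrt{a_j}$.

The matrix $A$ is compartmental, its exit rates are at most $\gamma$, and $A\mathbf 1\le0$. Also $a_jT\ge\frac12\sqrt{\gamma T}$.

*Step 2 (The largest eigenvalue and the tail).* The semigroup of a cycle has norm $e^{-at/m^2}$. The infinite-horizon Gramian $W_\infty$ therefore satisfies
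$$\operatorname{tr}W_\infty\le\frac{km^2}2\le n^2,\qquad0\preceq W_\infty-W_T\preceq n^2e^{-\sqrt{\gamma T}/n^2}I. \tag{20}$$

*Step 3 (One Fourier mode per cycle).* A cycle with rate $a$ has a unit eigenvector with first entry $m^{-1/2}$ and eigenvalue $-aw$, where
$$w=1+m^{-2}-e^{2\pi i/m}.$$
This number satisfies
$$0<\operatorname{Re}w\le\frac{21}{m^2},\qquad\frac{\operatorname{Re}w}{|w|}\le\frac6m.$$
The $k$ chosen eigenvectors are orthonormal. On their span, $W_\infty$ is block diagonal, with one Cauchy block per output:
$$\mathcal C_{jl}=\frac{\sqrt{a_ja_l}}{m\,(a_j\bar w+a_lw)}.$$
Cauchy's determinant formula gives
$$(\mathcal C^{-1})_{jj}=2m\operatorname{Re}w\,\prod_{l\ne j}\left|\frac{a_j\bar w+a_lw}{(a_j-a_l)w}\right|^2=2m\operatorname{Re}w\,\prod_{l\ne j}\left(1+\frac{(\operatorname{Re}w/|w|)^2}{\sinh^2((j-l)\eta/2)}\right).$$
Now use $|\sinh t|\ge|t|$ and
$$\prod_{l\ge1}\left(1+\frac{u^2}{l^2}\right)=\frac{\sinh\pi u}{\pi u}\le e^{\pi u},\qquad u=\frac{12}{m\eta}.$$
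This yields $(\mathcal C^{-1})_{jj}\le42\,e^{24\pi/(m\eta)}$.

We have $1/(m\eta)\le4k^2/(np\ell)+2$. Every block therefore satisfies
$$\lambda_{\min}(\mathcal C)\ge\frac1{\operatorname{tr}\mathcal C^{-1}}\ge\frac{e^{-48\pi}}{42\,n}\exp\left(-\frac{96\pi k^2}{np\ell}\right). \tag{21}$$

*Step 4 (Assembly).* By the min–max principle, the right side of (21) is a lower bound for $\lambda_k(W_\infty)$. It is at least $e^{-c_3n}$ for an absolute constant $c_3$, because $k^2/(np\ell)\le n$.

If $\gamma T\ge c_2n^6$ with $c_2$ sufficiently large, the tail in (20) is less than half of this lower bound. Hence $\lambda_k(W_T)$ is at least half of the right side of (21). Finally, $\lambda_1(W_T)\le n^2$ by (20), and the proposition follows. $\blacksquare$
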